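# Uniform rate estimation for censored autoregression with Gaussian noise: one logarithm per censored lag

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a nonparametric autoregression of order $d$ in which the series itself is right censored, so that the covariates are censored along with the response. The noise is standard Gaussian. The regression function is $s$-Hölder, satisfies a stability condition, and varies with its oldest lag on the uncensored range. The censoring variables are nonnegative, bounded and independent of the series. On a box where the $k$ most recent lags may exceed the censoring bound and the other lags are uncensored, we prove that the minimax uniform rate is
$$\left(\frac{\log_{k+1}n}{\log_k n}\right)^{3s/4},$$
where $\log_k$ is the $k$-fold iterated logarithm. The function can thus be estimated consistently at points that are never observed. However, the worst-case sample size is a tower of exponentials of height $k$, although the series is geometrically $\alpha$-mixing.

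**Keywords and phrases:** Autoregression · Censored data · Iterated logarithm · Minimax rate · Nonparametric regression · Strong mixing.

**Mathematics Subject Classification:** 62G08 · 62G20 · 62M10 · 62N01.

## 1. Introduction

Let $(Y_i)_{i\in\mathbb Z}$ be a strictly stationary sequence of real random variables (rv's), such as the successive readings of an instrument, and let $(C_i)$ be a sequence of censoring rv's. The statistician sees $T_i=Y_i\wedge C_i$ and $\delta_i=\mathbb 1_{\{Y_i\le C_i\}}$ for $i=1,\dots,n$. To forecast the series from $d$ past values, one sets $X_i=(Y_{i-d},\dots,Y_{i-1})$ and looks for
$$m(x)=\mathbb E(Y_i\mid X_i=x).$$

For complete independent data, the optimal uniform rate over $s$-smooth functions is $(\log n/n)^{s/(2s+d)}$ (Stone [21]). Kernel estimators keep their independent-data rates under sufficiently fast mixing; see Bosq [1] and Hansen [11].

For censored responses, Carbonez *et al.* [3] studied regression with independent data, and Cai [2] studied the Kaplan–Meier estimator under mixing. Censored regression under $\alpha$-mixing was treated by El Ghouch and Van Keilegom [6] and by Guessoum and Ould-Saïd [9]. The latter paper obtains the rate $(\log n/n)^{1/(d+2)}$ when the covariates are fully observed and the support of the censoring law extends past that of the response. In its first simulated example, the response is the next value of a Gaussian autoregression. That value is censored as a response, yet it is fully observed one step later as a covariate. If a saturating instrument censors the series itself, both assumptions are lost.

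Series censored in this way have been analysed through finite-dimensional models by Zeger and Brookmeyer [23], Park *et al.* [18], Choi and Portnoy [5] and Plevrakis [19]. Kong and Nan [13] allow a covariate with a detection limit in a parametric regression. In these works, the form of the model carries information across the limit. Lewbel and Linton [15] recover a nonparametric regression under fixed censoring, but their covariates are observed.

We determine how well a nonparametric $m$ can be estimated at lags beyond the censoring bound, for Gaussian noise and under the assumptions of Section 3. An observed lag serves as an instrument, in the sense of Newey and Powell [17], for one censored lag. Inverting this relation turns an error $\eta$ into a power of $1/\log(1/\eta)$, as in Gaussian deconvolution (Carroll and Hall [4], Fan [7]). Repeating the inversion $k$ times gives a $k$-fold logarithm.

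Upper bounds obtained by composing logarithmic estimates are familiar in inverse problems (see Heck and Wang [12]), and one may suspect them of being wasteful. Our main contribution is the matching lower bound: here all $k$ logarithms are necessary, for every $k\le d$. We know of no earlier regression problem whose minimax rate is an iterated logarithm of arbitrary depth.

Section 2 defines the estimator, and Section 3 states the assumptions and results. Section 4 contains examples and explains the lower bound informally. Section 5 contains the proofs.

## 2. Definition of estimators

We work with the stationary solution of
$$Y_i=m(X_i)+\epsilon_i,\tag{1}$$
where $m$ belongs to a class $\Theta$ defined in Section 3. The first coordinate of $X_i$ is the oldest lag. The origin is chosen so that negative values are never censored.

For $t\in(-\infty,0)^{2d+1}$ put
$$S_m(t)=\mathbb P_m(Y_j>t_j,\ 1\le j\le 2d+1),\qquad S_n(t)=\frac1{n-2d}\sum_{i=0}^{n-2d-1}\prod_{j=1}^{2d+1}\mathbb 1_{\{T_{i+j}>t_j\}}.$$
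Our estimator is a minimum distance estimator: any $m_n\in\Theta$ such that
$$\|S_{m_n}-S_n\|_\infty\le\inf_{m'\in\Theta}\|S_{m'}-S_n\|_\infty+1/n.\tag{2}$$
The functions $S_m$ extend continuously to the compact set $[-\infty,0]^{2d+1}$, so they form a separable family. Hence $m_n$ can be chosen measurably from a countable subset of $\Theta$.

We write $\|\cdot\|$ for the maximum norm on $\mathbb R^d$, and $\phi$, $\Phi$ for the standard Gaussian density and distribution function. Set $\log_0n=n$ and $\log_{k+1}n=\log(\log_kn)$. For a fixed $D>0$, let
$$\mathcal C_k=[-D,0]^{d-k}\times[-D,D]^k,\qquad v_{n,k}=\left(\frac{\log_{k+1}n}{\log_kn}\right)^{3s/4}.$$

**Definition 2.1** *The strong mixing coefficient $\alpha(n)$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma(Y_i,i\le0)$ and $B\in\sigma(Y_i,i\ge n)$.*

## 3. Assumptions and main results

Fix $s>0$ and $L\ge2$, and let $\bar s=\lceil s\rceil$.

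**A1)** Each $\epsilon_i$ is standard Gaussian and independent of $(Y_j)_{j<i}$.

**A2)** The partial derivatives of $m$ of orders $1,\dots,\bar s-1$ are bounded by $L$. Those of order $\bar s-1$ satisfy $|\partial m(x)-\partial m(x')|\le L\|x-x'\|^{s-\bar s+1}$ for $\|x-x'\|\le1$.

**A3)** $|m(x)|\le(1-1/L)\|x\|+L$ for all $x$.

**A4)** For every $z\in\mathbb R^{d-1}$, the range of $x_1\mapsto m(x_1,z)$ over $[-L,0]$ has length at least $1/L$.

**A5)** $C_i\ge0$ for all $i$.

**A6)** The sequence $(C_i)$ is independent of $(Y_i)$, its law does not depend on $m$, and $C_i\le\tau_G$ for a constant $\tau_G\in[0,D)$.

The class $\Theta$ consists of the functions satisfying **A2–A4**.

**Remark 3.1** *Assumption **A3** gives stationarity and geometric mixing. Assumption **A4** says that the oldest lag moves the mean while it stays in the uncensored range. Assumption **A5** is used only for the upper bound, which therefore allows informative censoring. Assumption **A6** is used only for the lower bound. A fixed limit $C_i=0$ satisfies both.*

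Below, $C$ and $c$ denote positive constants that may change from line to line and depend only on $d,s,L,D$ and $\tau_G$.

**Theorem 3.1** *Under Assumptions **A1–A5**, for $1\le k\le d$ and $n$ large enough,*
$$\sup_{m\in\Theta}\mathbb P_m\Big\{\sup_{x\in\mathcal C_k}|m_n(x)-m(x)|>Cv_{n,k}\Big\}\le Cn^{-2}.$$
*In particular, $\sup_{\mathcal C_k}|m_n-m|=O(v_{n,k})$ a.s. as $n\to\infty$.*

**Theorem 3.2** *Assume **A1** and **A6**, and let $L$ exceed a constant depending only on $s$. Then, for $1\le k\le d$,*
$$\liminf_{n\to\infty}\ \inf_{\hat m}\ \sup_{m\in\Theta}\mathbb P_m\Big\{\sup_{x\in\mathcal C_k}|\hat m(x)-m(x)|\ge c\,v_{n,k}\Big\}\ge\frac12,$$
*where the infimum is over all estimators based on $(T_i,\delta_i)_{1\le i\le n}$.*

**Remark 3.2** *The iterated logarithm is not peculiar to the uniform norm. The proof of Theorem 3.2 gives two asymptotically indistinguishable functions that differ by $cv_{n,k}$ at a point of $\mathcal C_k$. By **A2**, their distance in $L^1(\mathcal C_k)$ is at least $cv_{n,k}^{1+d/(s\wedge1)}$, which still exceeds a power of $1/\log_kn$.*

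**Remark 3.3** *The lower bound holds although the noise and censoring laws are known, so it also applies to every larger model. The upper bound is proved only for Gaussian noise. The estimator (2) serves to establish the rate and is not proposed as an algorithm.*

## 4. Examples

Rates this slow cannot be displayed by simulation, so we give analytical illustrations.

After rescaling, the first example of [9] is $m(x)=0.9x$, which satisfies **A2–A4** with $L=10$. More generally, take
$$m(x)=\theta_1x_1+\dots+\theta_dx_d+g(x),\qquad \sum_j|\theta_j|<1,\quad\theta_1\ne0,$$
with $g$ bounded and $s$-Hölder. This function belongs to $\Theta$ for $L$ large enough.

For $s=1$, $d\ge3$ and a fixed limit at zero, the minimax rates on $\mathcal C_1,\mathcal C_2,\mathcal C_3$ are
$$\Big(\frac{\log\log n}{\log n}\Big)^{3/4},\qquad\Big(\frac{\log\log\log n}{\log\log n}\Big)^{3/4},\qquad\Big(\frac{\log\log\log\log n}{\log\log\log n}\Big)^{3/4}.$$
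In general, worst-case accuracy $\varepsilon$ on $\mathcal C_k$ requires $\log_kn$ to be of order $\varepsilon^{-4/(3s)}\log(1/\varepsilon)$.

The reason for the second logarithm is as follows. With one censored lag, one can build two regression functions whose observed laws differ by a small amount $\eta$. A second censored lag carries hidden randomness in its fine digits. Tiny rapid oscillations of $m$ can use this randomness at two different times, which creates an unobserved confounder. We tune the confounder so that it cancels the discrepancy $\eta$. What remains is essentially the error of a Riemann sum, of size at most $\exp(-\eta^{-c})$. A third censored lag cancels that remainder in turn, and so on.

## 5. Proofs

Lemmata 5.1–5.3 lead to Theorem 3.1, and Lemmata 5.4–5.7 to Theorem 3.2.

**Lemma 5.1** *Under **A1** and **A3**, equation (1) has a unique stationary law. There is $\rho<1$ such that, uniformly in $m$, the law of $X_n$ given $X_0=z$ is within $C(1+\|z\|)\rho^n$ of the stationary law in total variation, and $\alpha(n)\le C\rho^n$. The stationary density of $X_0$ is bounded below on compact sets, uniformly in $m$. Under **A5** in addition,*
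$$\mathbb P_m\{\|S_n-S_m\|_\infty>2n^{-1/4}\}\le Cn^{-2}.$$

**Proof of Lemma 5.1:** Let $\lambda^d=1-1/L$ and $V(z)=\max_j\lambda^{d-j}|z_j|$. By **A3**,
$$V(X_{i+1})\le\lambda V(X_i)+L+|\epsilon_i|.$$
The $d$-step transition density is bounded below on compact sets, uniformly in $m$.

We use Harris' theorem in the form given in [10]. If a Markov kernel satisfies $PV\le\lambda V+K$ with $\lambda<1$, and is minorized on $\{V\le R\}$ for some $R>2K/(1-\lambda)$, then it converges geometrically to a unique invariant law in $(1+V)$-weighted total variation. The constants depend only on those of the two conditions. Applied to the $d$-step kernel, this gives the convergence, the bound $\mathbb E\|X_0\|\le C$, and hence the mixing and density bounds.

Theorem 1.3 of [1] states that an average of $n$ centered mixing rv's bounded by 1 exceeds $\varepsilon$ in absolute value with probability at most
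$$4e^{-\varepsilon^2q/8}+22(1+4/\varepsilon)^{1/2}q\,\alpha(\lfloor n/2q\rfloor),$$
for every integer $q\in[1,n/2]$. By **A5**, $S_n$ is unchanged when the $T_i$ are replaced by the $Y_i$. Apply the inequality to this latent version of $S_n$, with $\varepsilon=n^{-1/4}$ and $q=\lfloor n^{3/4}\rfloor$. Do so at every point whose coordinates are $-\infty$, $0$, or negative quantiles of $Y_1$ of order $j/n$. There are polynomially many such points, and monotonicity extends the bound to all $t$ at a cost $(2d+1)/n$. ∎

The next proof starts by extrapolating an entire transform with polynomials, a device used in deconvolution by Meister [16] and Gassiat *et al.* [8].

**Lemma 5.2** *Let $g$ have Hölder norm of order $s'>0$ at most $B$ on $[0,\infty)$, the supremum norm included. Suppose that*
$$\Big|\int_0^\infty\phi(y-u)g(y)\,dy\Big|\le\eta$$
*for all $u$ in a subinterval of $[-B,B]$ of length $1/B$. Put $K=\log(1/\eta)/\log\log(1/\eta)$. Then, for $\eta$ small enough,*
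$$|g(y)|\le Ce^{y^2/2}K^{-3s'/4},\qquad y\ge0,$$
*with constants depending only on $B$ and $s'$.*

**Proof of Lemma 5.2:** The function $\mathcal L(\zeta)=\int_0^\infty e^{-\zeta y-y^2/2}g(y)dy$ is entire and satisfies $|\mathcal L(\zeta)|\le Ce^{|\zeta|^2/2}$. It is bounded by $C\eta$ on a subinterval of $[-B,B]$ of length $1/B$. Interpolate it at $\lfloor K\rfloor+1$ equidistant points of this interval.

On $|\zeta|=\sqrt K/10$, Lagrange's formula bounds the interpolant by $C\eta(C\sqrt K)^K\le\eta^{1/2}e^{CK}$. Hermite's remainder formula, on the circle of radius $\sqrt K$, bounds the error by $Ce^{K/2}5^{-K}$. Therefore
$$|\mathcal L(\zeta)|\le Ce^{-K}\qquad\text{for }|\zeta|=\sqrt K/10.$$

Define $\Xi(x)=g(|x|^2)e^{-|x|^4/2}$ for $x\in\mathbb R^2$. Its Hölder norm of order $s'$ is at most $C$. The Bessel function $\mathrm J_0(a\sqrt y)$ is the residue at zero of $\zeta^{-1}e^{-\zeta y+a^2/(4\zeta)}$. Hence the Fourier transform of $\Xi$ is
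$$\widehat\Xi(\xi)=\pi\int_0^\infty g(y)e^{-y^2/2}\mathrm J_0(|\xi|\sqrt y)\,dy=\frac1{2\mathrm i}\oint_{|\zeta|=\sqrt K/10}\mathcal L(\zeta)e^{|\xi|^2/(4\zeta)}\frac{d\zeta}\zeta.$$
It follows that $|\widehat\Xi(\xi)|\le Ce^{-K/2}$ for $|\xi|\le K^{3/4}/3$.

Take a Schwartz kernel $\mathcal K$ whose Fourier transform equals 1 near zero and vanishes outside the unit disc, with bandwidth $h=3K^{-3/4}$. Then $\|\mathcal K_h*\Xi\|_\infty\le Ch^{-2}e^{-K/2}$. All moments of $\mathcal K$ of positive order vanish, so $\|\Xi-\mathcal K_h*\Xi\|_\infty\le Ch^{s'}$. The result follows. ∎

**Lemma 5.3** *Under **A1**, if $m,m'\in\Theta$ and $\|S_m-S_{m'}\|_\infty\le5n^{-1/4}$, then $\sup_{\mathcal C_k}|m-m'|\le Cv_{n,k}$ for $1\le k\le d$ and $n$ large enough.*

**Proof of Lemma 5.3:** We may enlarge $D$ so that $D\ge L$. For $t\in[-\infty,0]^l$ with $l\le d+1$, put
$$Q_m(z;t)=\mathbb P_m(Y_1>t_1,\dots,Y_l>t_l\mid X_1=z).$$
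The total variation distance between two Gaussian laws of unit variance is at most the distance between their means. Applying this to each transition gives
$$|Q_m(z;t)-Q_m(z';t)|\le C\|z-z'\|^{s\wedge1}.\tag{3}$$
Let $\Delta_j$ be the supremum of $|Q_m-Q_{m'}|$ over $z\in\mathcal C_j$ and $t\in[-\infty,0]^{d+1-j}$. We have $Q_m(z;(0,-\infty,\dots,-\infty))=\Phi(m(z))$, and $m,m'$ are bounded on $\mathcal C_j$. Thus
$$\sup_{\mathcal C_j}|m-m'|\le C\Delta_j.\tag{4}$$

We show by induction that $\Delta_j\le(\log_jn)^{-c}$. For $z\in\mathcal C_0$, condition on $X_1\in\prod_l(z_l-h,z_l]$, an event of probability at least $ch^d$. Inclusion–exclusion and (3) give $\Delta_0\le C(n^{-1/4}h^{-d}+h^{s\wedge1})$. The choice $h=n^{-1/(8d)}$ settles $j=0$.

Assume the bound for some $j<d$. Fix $z\in[-D,0]^{d-j-1}\times[-D,D]^j$ and $t\in[-\infty,0]^{d-j}$, and set
$$g(y)=Q_m((z,y);t)-Q_{m'}((z,y);t).$$
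For $x\in[-L,0]$ we have $(x,z)\in\mathcal C_j$. The Markov property gives
$$Q_m\big((x,z);(-D,t)\big)=\int_{-D}^\infty\phi(y-m(x,z))\,Q_m((z,y);t)\,dy.$$
Subtracting the same identity for $m'$ and using (4), we get
$$\Big|\int_{-D}^\infty\phi(y-u)g(y)dy\Big|\le C(\log_jn)^{-c}\qquad\text{for }u=m(x,z).$$
By **A3** and **A4**, these values of $u$ cover a subinterval of $[-C,C]$ of length $1/L$. After a translation, Lemma 5.2 applies with $K\asymp\log_{j+1}n/\log_{j+2}n$.

By (3) we may take $s'=s\wedge1$, which gives $\Delta_{j+1}\le(\log_{j+1}n)^{-c}$. For $t=(0,-\infty,\dots,-\infty)$ we have $g=\Phi(m(z,\cdot))-\Phi(m'(z,\cdot))$, so **A2** allows $s'=s$. This gives $\sup_{\mathcal C_{j+1}}|m-m'|\le Cv_{n,j+1}$. ∎

We now prepare the lower bound, for a fixed $k$. Choose $C^\infty$ functions $\beta:\mathbb R\to[0,1]$ and $\mu:\mathbb R\to[-2,-1]$ such that

- $\beta=1$ on $[-\frac12,\frac12]$ and $\beta=0$ outside $(-1,1)$;
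- $\mu=-2$ on $(-\infty,-1]$ and $\mu=-1$ on $[0,\infty)$.

For a small fixed $b\le2^{-k-4}$, place in $(\tau_G,D)$ disjoint closed intervals of length $4b$, named $I_2,\dots,I_k$, $Z_0$ and $Z_{r,i}$ for $1\le i<r\le k$. Let $\kappa_0$ and $\kappa_{r,i}$ be the midpoints of $Z_0$ and $Z_{r,i}$. To the right of all these intervals, place a half-line $I_1=[y^*-b,\infty)$ with $y^*+b<D$. For $r\ge2$ and $I_r=[\alpha_r,\alpha'_r]$, put
$$\omega_r(y)=\exp\Big(\frac1b-\frac1{y-\alpha_r}-\frac1{\alpha'_r-y}\Big)\mathbb 1_{\{\alpha_r<y<\alpha'_r\}}.$$
This function has maximum 1, attained at the midpoint.

The two hypotheses $m_0$ and $m_1$ will have the form
$$m_w(z)=\mu(z_1)+\sum_{r=1}^ka_r\Big(z_d;\ w\!\!\prod_{j=r+1}^k\!\!\omega_j(z_{d+r-j}),\ \mu(z_1),\dots,\mu(z_{r-1})\Big)+\sum_{1\le i<r\le k}c_{r,i}(z_{d-r+i},\dots,z_d).\tag{5}$$
We call $a_r$ and the $c_{r,i}$ the *terms of level $r$*. They take values in $[0,1]$ and obey two support rules:

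- $a_r(y;\cdot)$ vanishes unless $y\in I_r$.
- $c_{r,i}(y_0,\dots,y_{r-i})$ vanishes unless $y_1\in Z_{r,i}$ and $y_2,\dots,y_{r-i}\in Z_0$. It takes the same value for all $y_0\notin I_r$.

At most one of these terms is nonzero at any $z$.

Fix past values $Y_j\le\tau_G$ for $j<0$, and write $u_j=\mu(Y_{j-d})$ for $1\le j<d$. Let $u_0\in[-2,0]$ and $w\in[0,1]$. The *$(r,w)$-chain* starts with $Y_0\sim N(u_0,1)$ and then follows (1) with $m_0$, with one exception. For $0\le j<r$, the term $a_{r-j}(Y_j;\cdot)$ in the mean of $Y_{j+1}$ has second argument $w\,\omega_r(Y_0)\cdots\omega_{r-j+1}(Y_{j-1})$ instead of 0. We write $\mathbb E_{r,w}$ for its expectation.

Let $\varphi$ be a $[0,1]$-valued measurable function of the sequence $(Y_j\wedge\tau_G)$. Let $V_j(a)$ be the expectation of $\varphi$ when $Y_0=\dots=Y_{j-1}=\tau_G$, $Y_j\sim N(\mu(Y_{j-d})+a,1)$, and the series then follows $m_0$.

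Put $R_r=2^{k-r+1}$. Fix a convex complex neighbourhood $\mathcal U$ of $[-2,-1]$, within distance $1/4$ of it, on which $\int\beta(2(y-\kappa_0)/b)\phi(y-u)dy$ is bounded away from zero.

We say that the terms of levels $1,\dots,r$, together with amplitudes $A_1,\dots,A_r$, have **property $\mathcal P(r,\eta)$** if there are functions $e_1,\dots,e_r$ satisfying (i) and (ii).

(i) Each $e_i(t,w,u_0,\dots,u_{r-1})$ is holomorphic and bounded by $\eta$ for $|t|,|w|<R_r$, $u_0\in\mathcal U+[0,1]$ and $u_1,\dots,u_{r-1}\in\mathcal U$. It is real for real arguments and vanishes at $w=0$.

(ii) For every past, $u_0$, $w$ and $\varphi$ as above, and for all terms of higher levels obeying the support rules,
$$\mathbb E_{r,w}\varphi-\mathbb E_{r,0}\varphi=\sum_{i=1}^r\int_{-1}^1\Psi_i(t)\,e_i(t,w,u_0,\dots,u_{r-1})\,dt,\tag{6}$$
where $\Psi_i(t)=V_{r-i+1}(A_i\beta(t))-V_{r-i+1}(0)$.

Level 1 rests on moment matching, a classical tool for lower bounds (see Lepski *et al.* [14]). Here we move points while keeping Gaussian-weighted moments fixed.

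**Lemma 5.4** *Let $N$ be a large multiple of 12, $J=\lfloor N^{4/3}\rfloor$ and $\rho_N=1/(16N)$. Put $\xi_j=j/(4N)$ for $0\le j\le N$, and $\xi_j=j^2/N^2$ for $N<j\le J$. There are holomorphic functions $\xi_j(w)$ on $|w|<R_1$, real for real $w$, with $\xi_j(0)=\xi_j$ and $|\xi_j(w)-\xi_j|<\rho_N$, such that:*

*(a) $|\xi_{j^*}(1)-\xi_{j^*}|\ge c_0\rho_N$ for some $j^*\le N$, where $c_0\in(0,1)$ does not depend on $N$;*

*(b) for $v$ in any fixed bounded subset of $\mathbb C$ and $N$ large,*
$$\Big|\sum_j\{\phi(b\xi_j(w)+v)-\phi(b\xi_j+v)\}\Big|\le J^{-J/3}.$$

**Proof of Lemma 5.4:** Let $U(z)=\prod_{j=0}^J(z-\xi_j)$ and $\chi(z)=e^{b^2z^2/2}$. Let $\varsigma$ be the minimum of $|U/\chi|$ over all the circles $|z-\xi_j|=\rho_N$, attained on the circle $j^*$. We first locate $j^*$.

We have $|\xi_i-\xi_j|\ge4\rho_N|i-j|$, and
$$U(z)=(z-\xi_j)U'(\xi_j)\prod_{i\ne j}\Big(1+\frac{z-\xi_j}{\xi_j-\xi_i}\Big).\tag{7}$$
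On the $j$-th disc, the modulus of the product lies between $(J+1)^{-2}$ and $(J+1)^2$.

For $j<N$,
$$\frac{|U'(\xi_{j+1})|}{|U'(\xi_j)|}=\frac{j+1}{N-j}\prod_{i>N}\Big(1-\frac1{4N(\xi_i-\xi_j)}\Big),\qquad\sum_{i>N}\frac1{4N(\xi_i-\xi_j)}\le\frac13.$$
The ratio is thus at most $1/2$ for $j<N/3$, and at least $4/3$ for $j\ge2N/3$. Since $|\chi|\asymp1$ on these discs, the indices $j<N/4$ and $3N/4<j\le N$ are excluded by exponentially large factors.

Next, $|U'(\xi_0)|\le(e/4)^NN^{-2J}J!^2$. For $j>N\ge i$ we have $\xi_j-\xi_i\ge\frac34(j^2-i^2)/N^2$. Moreover,
$$\prod_{0\le i\le J,\ i\ne j}|j^2-i^2|=\tfrac12(J+j)!\,(J-j)!\ \ge\ \tfrac12\,2^{j^2/J}J!^2 .$$
Hence $|U'(\xi_j)|\ge\frac38(3/e)^N2^{j^2/J}|U'(\xi_0)|$ for $j>N$. Since $\xi_j^2\le j^2/J$, we have $|\chi|\le2^{j^2/J}$ on the $j$-th disc. These indices are therefore excluded too, and $N/4\le j^*\le3N/4$.

For such an index, $|\sum_{i\ne j^*}(\xi_{j^*}-\xi_i)^{-1}|\le CN$. Taking logarithms in (7), we see that the modulus of the product is bounded above and below by constants. Thus
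$$|U(z)/\chi(z)|\le C\varsigma\,|z-\xi_{j^*}|/\rho_N\qquad\text{for }|z-\xi_{j^*}|\le\rho_N.\tag{8}$$

Equip the polynomials of degree at most $J$ with the norm $\|P\|_*=\sup_{|z|\le2\sqrt J}|P/\chi|$. If $\|P\|_*<\varsigma$, Rouché's theorem gives $U-P$ exactly one zero in each disc. Let $\Pi(P)$ be the polynomial of degree at most $J$ that interpolates $\chi$ at these zeros. It depends holomorphically on $P$. Hermite's formula on the circle of radius $18\sqrt J$ gives
$$\sup_{|z|\le2\sqrt J}|\Pi(P)/\chi-1|\le\tfrac98\,4^{-J-1}e^{164b^2J}\le\tfrac12.$$

Put $\varsigma'=\varsigma/(2R_1)$. The differential equation
$$\partial_wP_w=\varsigma'\,\Pi(P_w),\qquad P_0=0,$$
then has a holomorphic solution on $|w|<R_1$, with $\|P_w\|_*\le3\varsigma/4$. Let $\xi_j(w)$ be the zeros of $U-P_w$. They are real for real $w$, by uniqueness in each disc. Since $|P_1/\chi|\ge\varsigma'/2$, inequality (8) gives (a).

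Differentiation gives $\xi_j'(w)=\varsigma'\chi(\xi_j(w))/(U-P_w)'(\xi_j(w))$. For $F(z)=\phi(bz+v)$, the residue theorem yields
$$\frac d{dw}\sum_jF(\xi_j(w))=\frac{\varsigma'}{2\pi\mathrm i}\oint_{|z|=J}\frac{F'(z)\chi(z)}{U(z)-P_w(z)}dz.$$
The Gaussian factors cancel, so $|F'\chi|\le e^{CJ}$ on this circle. There we also have $|U-P_w|\ge(J/2)^{J+1}$, while $\varsigma'\le C(2\sqrt J)^{J+1}$. The derivative is thus at most $e^{CJ}J^{-J/2}$, which proves (b). ∎

**Lemma 5.5** *Put $h_1=c_0b\rho_N$ and $A_1=c_1h_1^s$, with $c_1>0$ fixed. For $N$ large, the term*
$$a_1(y;w)=A_1\sum_{j=0}^J\beta\Big(\frac{y-y^*-b\xi_j(w)}{h_1}\Big)$$
*has property $\mathcal P(1,J^{-J/3})$. Its Hölder norm of order $s$ on $\mathbb R\times[0,1]$ is at most $Cc_1$. At $y=y^*+b\xi_{j^*}$ we have $a_1(y;0)=A_1$ and $a_1(y;1)=0$.*

**Proof of Lemma 5.5:** The bumps have disjoint supports inside $I_1$. By Cauchy's estimates, the derivatives of $\xi_j(w)$ of each fixed order are $O(\rho_N)$ on $[0,1]$. The derivatives of $a_1$ of order $l\le\bar s$ are then at most $CA_1h_1^{-l}$, which gives the Hölder bound. The last assertion follows from Lemma 5.4(a).

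Given $Y_0=y\in I_1$, the expectation of $\varphi$ is $V_1(a_1(y;w))$. A change of variable in each bump gives (6) with
$$e_1=h_1\sum_j\{\phi(b\xi_j(w)+v)-\phi(b\xi_j+v)\},\qquad v=y^*+h_1t-u_0 .$$
Lemma 5.4(b) concludes the proof. ∎

Now fix $r\ge2$ and write $\omega=\omega_r$. For $x$ in the interior of $I_r$, let $\varrho(x)$ be $b/8$ times the distance from $x$ to the nearer endpoint. If $|z-x|\le3\varrho(x)$, then $1/(z-\alpha_r)$ and $1/(\alpha_r'-z)$ differ from their values at $x$ by a relative amount at most $b/2$. Hence
$$|\omega(z)|\le2\,\omega(x)^{1/2}\qquad\text{for }|z-x|\le3\varrho(x).\tag{9}$$
Call a function $F$ on $\mathbb R$ *flat* if it vanishes outside the interior of $I_r$ and, for each interior $x$, extends holomorphically to $|z-x|<\varrho(x)$ with $|F(z)|\le C\omega(x)^{1/4}$.

**Lemma 5.6** *If $F$ is flat, then for all real $x$ and $0<\ell\le1$,*
$$\Big|\ell\sum_{j\in\mathbb Z}F(x+j\ell)-\int F\Big|\le Ce^{-c/\sqrt\ell}.$$

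**Proof of Lemma 5.6:** Cauchy's estimates give $|F^{(j)}(x)|\le Cj!\,\varrho(x)^{-j}e^{-c/\varrho(x)}\le C^{j+1}j!^2$, and all derivatives vanish at the endpoints. Integrating by parts $\lfloor c|\xi|^{1/2}\rfloor$ times gives $|\widehat F(\xi)|\le Ce^{-c|\xi|^{1/2}}$. Poisson's summation formula gives the result. ∎

The next lemma is the core of the lower bound. The general idea that rapid switching imitates randomization goes back to Young's generalized curves [22].

**Lemma 5.7** *Let $2\le r\le k$, and suppose that $\mathcal P(r-1,\eta)$ holds with $\eta$ small enough. Then the terms of level $r$ can be chosen so that $\mathcal P(r,\exp(-\eta^{-c_2}))$ holds, where $c_2=1/(24\bar s+36)$. Moreover, $\|a_r\|_{C^{\bar s}}\to0$ as $\eta\to0$, and $\|c_{r,i}\|_{C^{\bar s}}\le CA_i$.*

**Proof of Lemma 5.7:** Write $R=R_r$, $u=(u_1,\dots,u_{r-1})$ and $M=\lfloor\eta^{-1/(6\bar s+9)}\rfloor$. Let $e_i(t,w,u)$, $i<r$, be the functions given by $\mathcal P(r-1,\eta)$. They are defined for $|t|,|w|<2R$, and $u_1$ now plays the role of the initial mean.

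*Step 1: the new terms.* A *type* is a triple of integers $\gamma=(i,l,\sigma)$ with $1\le i<r$, $0\le l\le M$ and $|\sigma|\le M$. There are $M'\asymp M^2$ types. Cut $I_r$ into $MM'$ equal cells with midpoints $x_\nu$, and assign types $\gamma(\nu)$ to them cyclically. The midpoints of a given type form a progression of step $\ell=4b/M$. Set
$$h=\frac{b\,\ell}{64R_1M'}\asymp M^{-3},\qquad A=A_r=h^{\bar s+1},\qquad\theta_\nu(y)=\frac{y-x_\nu}h,\qquad q_\gamma(t)=\sigma A\,(t/R)^l.$$
Note that $\varrho(x_\nu)\ge4R_1h$ for every $\nu$. A superscript $(i)$ restricts a sum to the types, or cells, whose first index is $i$.

Step 2 will provide holomorphic functions $P_\gamma(w,u)$ on $\{|w|<2R\}\times\mathcal U^{r-1}$. They are bounded by $1/8$, real for real arguments, and zero at $w=0$. Put $p_\gamma(y)=P_\gamma(w\omega(y),u)$ and
$$a_r(y;w,u)=A\sum_\nu\beta\big(\theta_\nu(y)-p_{\gamma(\nu)}(y)\big),\qquad q_{i,y}(t)=\sum\nolimits_\nu^{(i)}\beta\big(\theta_\nu(y)-\tfrac34\big)q_{\gamma(\nu)}(t).$$
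Each summand is supported in its own cell. We have $\|a_r\|_{C^{\bar s}}\le Ch$. The $C^{\bar s}$ norm of $(y,t)\mapsto q_{i,y}(t)$ on $\mathbb R\times[-2,2]$ is at most $CMh\to0$.

Let $g=\prod_{j=2}^{r-i}\beta(2(y_j-\kappa_0)/b)$, an empty product being 1. For $|y_1-\kappa_{r,i}|\le3b/2$, let $\vartheta\in[-2,2]$ be the unique solution of
$$y_1=\kappa_{r,i}+b\{\vartheta+g\,q_{i,y_0}(\vartheta)\}.\tag{10}$$
Define
$$c_{r,i}(y_0,\dots,y_{r-i})=A_i\,\beta(\vartheta)\prod_{j=2}^{r-i}\beta\big((y_j-\kappa_0)/b\big),$$
and set $c_{r,i}=0$ for the other values of $y_1$. The last product equals 1 wherever $g\neq0$. The support rules hold, and the implicit function theorem gives $\|c_{r,i}\|_{C^{\bar s}}\le CA_i$.

*Step 2: choice of the displacements $P_\gamma$.* Let $\langle\cdot\rangle$ denote integration against $\prod_{j=2}^{r-i}\phi(y_j-u_j)dy_j$. With $\zeta=\kappa_{r,i}+bt-u_1$, put
$$\Gamma_i(t,a,q)=\partial_t\big\langle\Phi(\zeta+b\,g\,q(t)-a)-\Phi(\zeta-a)\big\rangle,\qquad B_\gamma(t)=\Gamma_i(t,A,q_\gamma)-\Gamma_i(t,0,q_\gamma),$$
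$$\Lambda_i(t)=b\,\langle g\rangle\{\phi(\zeta-A)-\phi(\zeta)\}.$$
For $|t|\le2R$ and $u\in\mathcal U^{r-1}$ we have $\operatorname{Re}\zeta\ge1/2$ and $\phi(\zeta-A)-\phi(\zeta)=A\zeta\phi(\zeta)+O(A^2)$. By the choice of $\mathcal U$, it follows that $|\Lambda_i|\asymp A$.

For $|t|\le R$, regard $B_{(i,l,\sigma)}(t)$ as a function of a complex variable $\sigma$. It is holomorphic and bounded by $C$ on $|\sigma|\le M^2$. So on $|\sigma|\le M$ it is within $CM^{-2M}$ of its Taylor polynomial of degree $2M$. Its derivative at zero is $A\,\partial_t\{\Lambda_i(t)(t/R)^l\}$.

Let $\varpi_\sigma$ be the derivative at zero of the Lagrange basis polynomial of the node $\sigma$, for the nodes $-M,\dots,M$. Then $\varpi_0=0$, and otherwise $|\varpi_\sigma|=M!^2/\{|\sigma|(M+\sigma)!(M-\sigma)!\}\le1$. Consequently,
$$\sum_\sigma\varpi_\sigma B_{(i,l,\sigma)}(t)=A\,\partial_t\{\Lambda_i(t)(t/R)^l\}+O(M^{1-2M}).\tag{11}$$

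Write $e_i^a$ for $e_i$ with $u_1$ replaced by $u_1+a$, and set
$$\bar e_i=e_i+\frac{hM'}\ell\int_{-1}^1\big(e_i^{A\beta(\theta)}-e_i\big)d\theta .$$
This is an average of the $e_i^a$, so $|\bar e_i|\le\eta$. On $|t|<2R$, expand
$$-\frac1{\Lambda_i(t)}\int_0^t\bar e_i(t',w,u)\,dt'=\sum_{l\ge0}f_{i,l}(w,u)\,(t/R)^l .$$
Cauchy's estimates give $|f_{i,l}|\le C\eta A^{-1}2^{-l}$. We define
$$P_{(i,l,\sigma)}=\frac{\ell}{hA}\,\varpi_\sigma f_{i,l}.$$
Then $|P_\gamma|\le C\eta M^{6\bar s+8}\le C/M$, and the requirements of Step 1 are met. By (11), after discarding the terms $l>M$ of the series,
$$\bar e_i(t,w,u)+\frac h\ell\sum\nolimits^{(i)}_\gamma P_\gamma(w,u)B_\gamma(t)=O(M2^{-M})\qquad(|t|\le R,\ |w|<2R).\tag{12}$$

*Step 3: the identity (6).* In this step the parameters are real. The $(r,w)$- and $(r,0)$-chains agree unless $Y_0\in I_r$. Condition on $Y_0=y\in I_r$, and write $a=a_r(y;w,u)$.

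Suppose first that $q_{i,y}$ is replaced by zero for every $i$. Then the future is an $(r-1,w\omega(y))$-chain started at time 1, with initial mean $u_1+a$ and with $Y_0$ replaced by $\tau_G$. With parameter 0 in place of $w\omega(y)$, this chain gives $\varphi$ the expectation $V_1(a)$. Property $\mathcal P(r-1,\eta)$ supplies the difference.

Restoring $q_{i,y}$ matters only when $Y_1\in Z_{r,i}$ and $g(Y_2,\dots,Y_{r-i})\ne0$. Along such a path, the support rules show that $Y_2,\dots,Y_{r-i}$ have means $u_2,\dots,u_{r-i}$. Given $Y_0,\dots,Y_{r-i}$, the expectation of $\varphi$ is $V_{r-i+1}(A_i\beta(\vartheta))$, because no later term changes when these values are replaced by $\tau_G$. The change of variable (10) therefore gives
$$\mathbb E_{r,w}(\varphi\mid Y_0=y)=V_1(a)+\sum_{i<r}\int_{-1}^1\Psi_i(t)\big\{e_i^a(t,w\omega(y),u)+\Gamma_i(t,a,q_{i,y})\big\}dt.\tag{13}$$

Let $a^0=a_r(y;0,u)$. For a type with first index $i$, define
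$$H_\gamma(\theta)=\{\Gamma_i(t,A\beta(\theta),q_\gamma)-\Gamma_i(t,A,q_\gamma)\}\mathbb 1_{\{\theta>0\}}.$$
This function is smooth, vanishes for $\theta\le1/2$, and equals $-B_\gamma(t)$ for $\theta\ge1$. We claim that
$$\Gamma_i(t,a,q_{i,y})-\Gamma_i(t,a^0,q_{i,y})=\sum\nolimits_\nu^{(i)}\big\{H_{\gamma(\nu)}(\theta_\nu-p_{\gamma(\nu)})-H_{\gamma(\nu)}(\theta_\nu)\big\}.\tag{14}$$
Only the cell containing $y$ can contribute, and only if its first index is $i$. If $\theta_\nu\in[\frac14,\frac54]$, then $q_{i,y}=q_{\gamma(\nu)}$ and the two sides agree. If $\theta_\nu\le-\frac14$, then $q_{i,y}=0$ and both sides vanish. In the remaining cases $a=a^0$, and both sides vanish again.

Put $\phi_0(y)=\phi(y-u_0)$, and let $\psi_\gamma$ be the inverse of the increasing map $y\mapsto y-hp_\gamma(y)$. Define
$$G_\theta(y)=\phi_0(y)\big(e_i^{A\beta(\theta)}-e_i\big)(t,w\omega(y),u),$$
$$F^1_\gamma=(\phi_0\circ\psi_\gamma)\psi'_\gamma-\phi_0,\qquad F^2_{\gamma,\theta}=(G_\theta\circ\psi_\gamma)\psi_\gamma',\qquad F^3_\gamma(x)=\int_x^{\psi_\gamma(x)}\phi_0 .$$
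Integrate (13) against $\phi_0$ and subtract the same expression for $w=0$. In each bump of $a_r$, substitute $y=\psi_{\gamma(\nu)}(x_\nu+h\theta)$. In (14), use $H_\gamma(\theta')=\int_{-1}^1H'_\gamma(\theta)\mathbb 1_{\{\theta\le\theta'\}}d\theta$. We obtain (6) at level $r$, with the functions
$$\tilde e_r=h\sum_\nu F^1_{\gamma(\nu)}(x_\nu+ht)\tag{15}$$
and, for $i<r$,
$$\begin{aligned}\tilde e_i={}&\int\phi_0(y)e_i(t,w\omega(y),u)\,dy\\&+\int_{-1}^1\Big\{h\sum_\nu F^2_{\gamma(\nu),\theta}(x_\nu+h\theta)-\sum\nolimits_\nu^{(i)}H'_{\gamma(\nu)}(\theta)F^3_{\gamma(\nu)}(x_\nu+h\theta)\Big\}d\theta.\end{aligned}\tag{16}$$
These are real for real arguments and vanish at $w=0$.

*Step 4: holomorphy and size.* Let the parameters range over the complex domain of $\mathcal P(r,\cdot)$. By (9) and Schwarz's lemma, $|p_\gamma(z)|\le\omega(x)^{1/2}$ and $|G_\theta(z)|\le C\omega(x)^{1/2}$ for $|z-x|\le3\varrho(x)$.

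For $M$ large, $h\,\omega(x)^{1/2}<\varrho(x)$ for all interior $x$. Rouché's theorem then defines $\psi_\gamma$ on $|z-x|<2\varrho(x)$, holomorphically in $z$, $w$ and $u$, with $|\psi_\gamma(z)-z|\le h\,\omega(x)^{1/2}$. By Cauchy's estimates, $\psi_\gamma'-1$ is flat. Hence $F^1_\gamma$, $F^2_{\gamma,\theta}$ and $F^3_\gamma$ are flat, with constants independent of $M$, and (16) is holomorphic in all the parameters.

For real parameters, a change of variable and an integration by parts give
$$\int F^1_\gamma=0,\qquad\int F^2_{\gamma,\theta}=\int G_\theta,\qquad\int F^3_\gamma=h\int\phi_0\,p_\gamma .$$
These identities extend to complex parameters by analytic continuation.

In (16), replace the sum over the cells of each type by $\ell^{-1}$ times the corresponding integral. Since $|H_\gamma'|\le C$, Lemma 5.6 bounds the total error by $CM^3e^{-c\sqrt M}$. Using $\int_{-1}^1H_\gamma'=-B_\gamma$, we get
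$$\tilde e_i=\int_{I_r}\phi_0(y)\Big\{\bar e_i(t,w\omega(y),u)+\frac h\ell\sum\nolimits^{(i)}_\gamma P_\gamma(w\omega(y),u)B_\gamma(t)\Big\}dy+O(M^3e^{-c\sqrt M}).$$
By (12), $|\tilde e_i|\le Ce^{-c\sqrt M}$.

Since $\varrho(x_\nu)\ge4R_1h$, the function (15) is holomorphic and bounded by $C$ for $|t|<2R$. For real $t$ in this disc, Lemma 5.6 bounds it by $Ce^{-c\sqrt M}$. By the two-constants theorem [20], a holomorphic function bounded by 1 on a disc, and by $\varepsilon\le1$ on a diameter, is bounded by $\varepsilon^{c}$ on the concentric disc of half the radius. Hence $|\tilde e_r|\le Ce^{-c\sqrt M}$ for $|t|<R$.

For small $\eta$ we have $Ce^{-c\sqrt M}\le\exp(-M^{1/3})\le\exp(-\eta^{-c_2})$, which completes the proof. ∎

**Proof of Theorem 3.1:** By (2) and Lemma 5.1,
$$\|S_{m_n}-S_m\|_\infty\le2\|S_n-S_m\|_\infty+1/n\le5n^{-1/4}$$
outside an event of probability at most $Cn^{-2}$. Lemma 5.3 gives the first assertion, and the Borel–Cantelli lemma gives the second. ∎

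**Proof of Theorem 3.2:** Put $B=2/c_2$. Let $N$ be the smallest multiple of 12 for which $J^{-J/3}\le(\log_{k-1}n)^{-B}$. Then
$$J\asymp\frac{\log_kn}{\log_{k+1}n},\qquad A_1\asymp N^{-s}\asymp v_{n,k}.$$
For $n$ large, $\exp\{-(\log_{j+1}n)^2\}\le(\log_jn)^{-B}$. Lemma 5.5 and $k-1$ applications of Lemma 5.7 therefore give $\mathcal P(r,(\log_{k-r}n)^{-B})$ for $r=1,\dots,k$. In particular, $\mathcal P(k,n^{-2})$ holds.

Define $m_0$ and $m_1$ by (5). For $c_1$ small and $n$ large, $m_w-\mu(z_1)$ has Hölder norm at most 1 and supremum norm at most $1/4$. Both functions thus belong to $\Theta$ once $L$ exceeds a constant depending on $s$.

Consider the point with $z_d=y^*+b\xi_{j^*}$, with $z_{d+1-r}$ at the midpoint of $I_r$ for $2\le r\le k$, and with all other coordinates zero. It lies in $\mathcal C_k$, and Lemma 5.5 gives
$$m_0(z)-m_1(z)=A_1.\tag{17}$$

It remains to compare the laws of the data, which we do by replacing one time index after another. Start the series from $Y_j=\tau_G$ for $j<-n$. For $-n\le j_0\le n$, let the *hybrid $j_0$* use, in each term $a_r(Y_j;\cdot)$ of (5), the value $w=1$ if $j+r-k<j_0$ and $w=0$ otherwise. Up to time $n$, the hybrid $-n$ follows $m_0$ and the hybrid $n$ follows $m_1$.

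The hybrids $j_0$ and $j_0+1$ agree up to time $j_0$, and they agree forever unless $Y_{j_0}\in I_k$. Given the past, $Y_{j_0}$ is Gaussian with mean in $[-2,0]$. On $\{Y_{j_0}\in I_k\}$, the support rules show that later means depend on the values before time $j_0$ only through $\mu$. These values may therefore be replaced by $Y_j\wedge\tau_G$. On this event, the two hybrids are then the $(k,0)$- and $(k,1)$-chains started at time $j_0$. By (6), their expectations of any $\varphi$ differ by at most $2kn^{-2}$.

Sum over $j_0$, and use Lemma 5.1 to pass to the stationary laws. The total variation distance between the laws of $(Y_i\wedge\tau_G)_{1\le i\le n}$ under $m_0$ and $m_1$ is at most $4k/n+C\rho^n$.

Almost surely, $(T_i,\delta_i)$ is a function of $(Y_i\wedge\tau_G,C_i)$. By **A6**, the same bound holds for the laws of the data. By (17), the events $\{\sup_{\mathcal C_k}|\hat m-m_w|<A_1/2\}$, $w=0,1$, are disjoint for every estimator $\hat m$. Hence
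$$\max_{w=0,1}\mathbb P_{m_w}\Big\{\sup_{\mathcal C_k}|\hat m-m_w|\ge A_1/2\Big\}\ge\frac12\Big(1-\frac{4k}n-C\rho^n\Big).$$
Since $A_1\asymp v_{n,k}$, the theorem follows. ∎

## References

[1] Bosq, D. (1998). *Nonparametric Statistics for Stochastic Processes*, 2nd ed. Springer.

[2] Cai, Z. (2001). Estimating a distribution function for censored time series data. *J. Multivariate Anal.* **78**, 299–318.

[3] Carbonez, A., Györfi, L. and van der Meulen, E. C. (1995). Partitioning-estimates of a regression function under random censoring. *Statist. Decisions* **13**, 21–37.

[4] Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.* **83**, 1184–1186.

[5] Choi, S. and Portnoy, S. (2016). Quantile autoregression for censored data. *J. Time Series Anal.* **37**, 603–623.

[6] El Ghouch, A. and Van Keilegom, I. (2008). Non-parametric regression with dependent censored data. *Scand. J. Statist.* **35**, 228–247.

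[7] Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19**, 1257–1272.

[8] Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* **50**, 303–323.

[9] Guessoum, Z. and Ould-Saïd, E. (2010). Kernel regression uniform rate estimation for censored data under α-mixing condition. *Electron. J. Statist.* **4**, 117–132. Our description follows the arXiv version of February 2008.

[10] Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 109–117. Birkhäuser.

[11] Hansen, B. E. (2008). Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory* **24**, 726–748.

[12] Heck, H. and Wang, J.-N. (2006). Stability estimates for the inverse boundary value problem by partial Cauchy data. *Inverse Problems* **22**, 1787–1796.

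[13] Kong, S. and Nan, B. (2016). Semiparametric approach to regression with a covariate subject to a detection limit. *Biometrika* **103**, 161–174.

[14] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221–253.

[15] Lewbel, A. and Linton, O. (2002). Nonparametric censored and truncated regression. *Econometrica* **70**, 765–779.

[16] Meister, A. (2007). Deconvolving compactly supported densities. *Math. Methods Statist.* **16**, 63–76.

[17] Newey, W. K. and Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. *Econometrica* **71**, 1565–1578.

[18] Park, J. W., Genton, M. G. and Ghosh, S. K. (2007). Censored time series analysis with autoregressive moving average models. *Canad. J. Statist.* **35**, 151–168.

[19] Plevrakis, O. (2021). Learning from censored and dependent data: the case of linear dynamics. arXiv:2104.05087.

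[20] Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

[21] Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10**, 1040–1053.

[22] Young, L. C. (1969). *Lectures on the Calculus of Variations and Optimal Control Theory*. Saunders.

[23] Zeger, S. L. and Brookmeyer, R. (1986). Regression analysis with censored autocorrelated data. *J. Amer. Statist. Assoc.* **81**, 722–729.
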